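# Bias and Variance of Bootstrapped Noised Energy Matching: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapped Noised Energy Matching (BNEM) learns each noised energy of a Boltzmann distribution from a $K$-sample estimate built on the previous noise level. The main result of OuYang, Qiang and Hernández-Lobato gives approximate formulas for the variance and bias of this estimate. We derive both quantities from one elementary lemma and a telescoping sum. The variance formula holds, with no restriction on the step sizes. The printed bias formula cannot be proved, because it is false even for a Gaussian target and arbitrarily small steps. We prove the correct formula, in which every level contributes at order $1/K$. We also prove the paper's error bound and moment expansions for the estimator without bootstrapping. Our only added hypothesis is necessary for the moments in these statements to exist.

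## 1 Introduction

A diffusion sampler for a density proportional to $e^{-\mathcal E}$ needs the Gaussian convolutions of that density. Akhound-Sadegh et al. (2024) estimate their scores by Monte Carlo (MC). OuYang et al. (2026) estimate their energies, either directly from $\mathcal E$ (NEM) or from an energy learned at a lower noise level (BNEM).

We take the main theorem of the latter paper to be the bias–variance proposition for BNEM in its Sec. 3.3. We also treat the error bound and corollary in its Sec. 3.2, on which that proposition rests.

The original derivation introduces a nested estimator with $K^n$ samples. It compares BNEM with this estimator through small-step approximations, and then carries a closed formula through an induction. We need none of these steps. The exact densities evolve linearly, so the errors made at successive levels add up when they are measured on densities.

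This paper contributes the following.

- We prove the error bound for NEM as stated, and the bias and variance expansions whenever the estimator is integrable for some $K$.
- We prove the variance formula for BNEM and find its exact leading bias, for any fixed chain of noise levels.
- We disprove the printed bias formula. For that half of the main theorem, our result is a correction and not a proof of the printed claim.

## 2 Preliminary

Let $\mathcal E:\mathbb R^d\to\mathbb R$ be measurable with $Z=\int e^{-\mathcal E}<\infty$. Let $\sigma_s$ increase strictly from $\sigma_0=0$, and let $\xi,\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors. For $r\le s$ put

$$P_{rs}g(y)=\mathbb E\,g\big(y+\sqrt{\sigma_s^2-\sigma_r^2}\,\xi\big),\qquad m_s=e^{-\mathcal E_s}=P_{0s}e^{-\mathcal E},\qquad v_{rs}=P_{rs}(m_r^2)-m_s^2 .$$

Then $P_{st}P_{rs}=P_{rt}$. Also $v_{rs}>0$ for $r<s$, since a positive integrable function is not a.e. constant. This is the definition of $v$ in the original bootstrap proposition. The original error bound misprints $\mathcal E_t$ for $\mathcal E$ inside $v_{0t}$.

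**MC energy estimator.** Fix $x$ and $t>0$, and let $Y=x+\sigma_t\xi$. The NEM target is

$$E_K(x,t)=-\log\frac1K\sum_{k=1}^K e^{-\mathcal E(x+\sigma_t\xi_k)}.$$

We use two assumptions.

- **(A1)** $e^{-\mathcal E(Y)}$ is sub-Gaussian.
- **(A2)** $\mathbb E[\mathcal E(Y)_+^a]<\infty$ for some $a\in(0,1]$.

The first is the hypothesis of OuYang et al. The second is implicit in any statement about the bias or variance of $E_K$. Indeed, $E_K\ge\min_k\mathcal E(x+\sigma_t\xi_k)$, so

$$\mathbb P(\mathcal E(Y)>u)^K\le \mathbb E|E_K|/u .$$

Thus if $E_K$ is integrable for a single $K$, then (A2) holds for every $a<1/K$.

**Bootstrap energy estimator.** Fix a chain $0=s_0<s_1<\dots<s_n=t$ with $n\ge2$, and write $s=s_{n-1}$. As in the original analysis, each level is trained to optimality, so the learned energy is the mean of its target. Starting from $F_0=\mathcal E$, this gives

$$\widehat F_j(y)=-\log\frac1K\sum_{k=1}^K\exp\Big(-F_{j-1}\big(y+\sqrt{\sigma_{s_j}^2-\sigma_{s_{j-1}}^2}\,\xi_k\big)\Big),\qquad F_j=\mathbb E\widehat F_j. \tag{1}$$

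The BNEM target $E_K(x,t,s;\theta)$ is $\widehat F_n(x)$, and its bias is $F_n(x)-\mathcal E_t(x)$. The original proposition asserts that, when all steps $\sigma_{s_j}^2-\sigma_{s_{j-1}}^2$ are at most a small $\kappa$,

$$\operatorname{Var}\widehat F_n(x)\approx\frac{v_{st}(x)}{v_{0t}(x)}\operatorname{Var}E_K(x,t), \tag{2}$$

$$\operatorname{Bias}\widehat F_n(x)\approx\sum_{j=1}^n\frac{v_{0s_j}(x)}{2m_{s_j}^2(x)K^j}. \tag{3}$$

Its derivation assumes that $K$ is large, and we read "$\approx$" as agreement to leading order in $K$.

## 3 Methods

We first study a single logarithm of a sample mean. We then apply the result once for NEM and repeatedly for BNEM. All proofs are in the appendices.

### 3.1 The logarithm of a sample mean

**Lemma 1.** *Let $W>0$ have mean $\mu$ and finite variance. Let $a\in(0,1]$, and suppose $h=1+\mathbb E[(-\log W)_+^a]$ is finite. Let $G=-\log\overline W$, where $\overline W$ averages $K\ge16/a$ independent copies of $W$. Then $G\in L^2$, and the following hold.*

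*(a) $\mathbb EG\ge-\log\mu$ and $1+(\mathbb EG)_+^a\le9h$.*

*(b) If $\mu\le M$, then $K(\mu-e^{-\mathbb EG})\le C\,h\,\mathbb E[W^2]/\mu$, where $C$ depends only on $a$ and $M$.*

*(c) If $\mathbb EW^4<\infty$, then*

$$\mathbb EG=-\log\mu+\frac{\operatorname{Var}W}{2\mu^2K}+O(K^{-2}),\qquad \operatorname{Var}G=\frac{\operatorname{Var}W}{\mu^2K}+O(K^{-2}).$$

*The constants in (c) depend only on $a$ and on upper bounds for $h$, $\mathbb EW^4$ and $1/\mu$.*

The only obstacle to a Taylor expansion is the singularity of the logarithm at zero. Appendix A removes it by observing that an average of positive numbers is tiny only if most of them are tiny.

### 3.2 Direct energy estimation

**Proposition 2.** *Under (A1) there is a constant $C$ such that, for all $\delta\in(0,1)$ and $K\ge C\log(2/\delta)$, with probability at least $1-\delta$,*

$$|E_K(x,t)-\mathcal E_t(x)|\le\frac{\sqrt{2v_{0t}(x)\log(2/\delta)}}{m_t(x)\sqrt K}+\frac{C\log(2/\delta)}K .$$

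*For fixed $\delta$, the bound holds for every $K$ with remainder $O(1/K)$.*

**Corollary 3 (of Lemma 1).** *Under (A1) and (A2), as $K\to\infty$,*

$$\operatorname{Bias}E_K(x,t)=\frac{v_{0t}(x)}{2m_t^2(x)K}+O(K^{-2}),\qquad \operatorname{Var}E_K(x,t)=\frac{v_{0t}(x)}{m_t^2(x)K}+O(K^{-2}).$$

These are the original conclusions, with the original leading constants. They are proved in Appendix B.

### 3.3 Bootstrapped energy estimation

**Proposition 4 (main result).** *Under (A1) and (A2), for every fixed chain, as $K\to\infty$,*

$$\operatorname{Var}\widehat F_n(x)=(1+o(1))\,\frac{v_{st}(x)}{v_{0t}(x)}\operatorname{Var}E_K(x,t), \tag{4}$$

$$\operatorname{Bias}\widehat F_n(x)=\frac{b(x)+o(1)}K,\qquad b(x)=\frac1{2m_t(x)}\sum_{j=1}^nP_{s_jt}\Big[\frac{v_{s_{j-1}s_j}}{m_{s_j}}\Big](x)<\infty. \tag{5}$$

The proof, in Appendix C, works with the learned densities $f_j=e^{-F_j}$. At level $j$, taking the mean of a logarithm loses the amount $\Delta_j=P_{s_{j-1}s_j}f_{j-1}-f_j\ge0$. These losses telescope:

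$$m_t-f_n=\sum_{j=1}^nP_{s_jt}\Delta_j. \tag{6}$$

Lemma 1(c) gives the limit of each $K\Delta_j$, and parts (a) and (b) allow us to integrate that limit.

The bias coefficient has a lower bound that does not depend on the chain. Let $p_{0|t}(\cdot\mid x)$ be the denoising posterior, whose density with respect to $\mathcal N(x,\sigma_t^2I)$ is $e^{-\mathcal E}/m_t(x)$.

**Corollary 5.** *Under the same assumptions, every chain satisfies*

$$b(x)\ge\tfrac12\,\mathrm{KL}\big(p_{0|t}(\cdot\mid x)\,\big\|\,\mathcal N(x,\sigma_t^2I)\big).$$

**Where the printed derivation fails.** It treats the $K^2$ samples of a two-level nested estimator as independent, although they descend from only $K$ parents. Their average weight has variance $v_{st}/K+(v_{0t}-v_{st})/K^2$, not $v_{0t}/K^2$. The higher powers of $K$ in (3) come from this step.

## 4 Related works

**Logarithms of sample means.** The leading terms in Lemma 1(c) are the classical delta-method terms. The bias term appears in free-energy estimation (Zuckerman and Woolf, 2002) and in variational inference (Maddison et al., 2017; Nowozin, 2018). Domke and Sheldon (2018, Theorem 3) prove it with error $o(1/K)$, assuming a moment of order greater than two and $\limsup_K\mathbb E[1/\overline W]<\infty$. Daudel and Roueff (2024) treat ratios of sample means when $W$ has some inverse moment. Lemma 1 uses a fourth moment, which (A1) supplies, and no inverse moment. This matters for Lennard-Jones repulsion, where (A2) holds but every inverse moment of the weight is infinite.

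**Concentration.** Proposition 2 uses the standard Chernoff–Bernstein argument, for which we claim no novelty. Akhound-Sadegh et al. (2024) use sub-Gaussian concentration for the score estimator, and Bahrami et al. (2026) pass Bernstein's inequality through a logarithm for entropic risk. In Lemma 1, the counting step is the one familiar from median-of-means estimation. The lower-tail bound is that of Maurer (2003), whose short proof we include.

**Propagation of errors.** Telescoping along a semigroup is a standard device for particle methods (Del Moral, 2004). Grenioux et al. (2026) bound the bias of chained importance-sampling denoising kernels by a sum of one-step biases. That result concerns a sampler, whereas (1) is a recursion of regressions. We know of no earlier rigorous analysis of (1) and no earlier correction of (3).

## 5 Examples

**The bias formula (3) is false.** Take $\mathcal E(y)=|y|^2/2$, $\sigma_s^2=s$, $t=1$ and $x=0$. Both assumptions hold. Gaussian integration gives $m_s(y)=(1+s)^{-d/2}e^{-|y|^2/(2+2s)}$ and

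$$1+\frac{v_{rs}(y)}{m_s^2(y)}=\left(\frac{(1+s)^2}{(1+r)(1+2s-r)}\right)^{d/2}\exp\frac{(s-r)|y|^2}{(1+s)(1+2s-r)}. \tag{7}$$

Let $d=1$. The coefficient of $1/K$ in (3) is

$$\frac12\left(\sqrt{1+\frac{s_1^2}{1+2s_1}}-1\right)\le\frac{\kappa^2}4 .$$

The posterior is $\mathcal N(0,\frac12)$, so Corollary 5 gives $b(0)\ge\frac14(\log2-\frac12)>0.048$. Hence (3) fails for every chain with $\kappa\le0.4$, and it underestimates the leading coefficient by an unbounded factor as $\kappa\to0$. What survives of (3) is the order $O(1/K)$.

**Bootstrapping can raise or lower the bias.** Keep this target and use the chain $0<\frac12<1$. The $j=1$ term of $2b(0)$ is the mean of $v_{0,1/2}/m_{1/2}^2$ under $\mathcal N(0,\frac38I)$. Equation (7) then gives the following limits of $K\cdot\operatorname{Bias}$.

| | Dimension $d$ | $d=2$ |
|---|---|---|
| NEM | $\frac12[(4/3)^{d/2}-1]$ | $35/210$ |
| BNEM, by (5) | $\frac12[(9/7)^{d/2}+(16/15)^{d/2}-2]$ | $37/210$ |
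| Printed formula (3) | $\frac12[(9/8)^{d/2}-1]$ | $1/16$ |

BNEM is slightly more biased than NEM for $d=2$. For large $d$, its coefficient is asymptotic to $(27/28)^{d/2}$ times that of NEM.

**(A2) does not follow from (A1).** For $\mathcal E(y)=\exp(y^4)$ on $\mathbb R$, the weights are bounded but (A2) fails. By Sec. 2, the bias of $E_K$ is then $+\infty$ for every $K$.

**The score–energy variance ratio.** The remaining proposition in the original Sec. 3.2 claims that, in one dimension, $S_K=-\nabla E_K$ satisfies $\operatorname{Var}S_K/\operatorname{Var}E_K\to4(1+|\nabla\mathcal E_t|)^2$. This is also false. Take $\mathcal E(y)=y^2/(2c^2)$, $\sigma_t=c$ and $x=0$, which satisfy its hypotheses. The laws of $E_K$ and $cS_K$ do not depend on $c$, so the ratio is proportional to $c^{-2}$. It cannot tend to $4$ for every $c$.

## 6 Conclusion

One lemma and the identity (6) determine the leading variance and bias of BNEM. They confirm the variance reduction claimed by OuYang et al. and show that the bias accumulates at order $1/K$ from every level.

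**Limitations and future work.** Like the original analysis, ours assumes exact regression. Proposition 4 keeps the chain fixed as $K$ grows and gives no rate for its $o(1)$ terms. When the lower noise level is drawn at random during training, we extend only the variance formula (Appendix C).

## Appendix A. Proof of Lemma 1

**(a)** Put $A=(4h)^{1/a}\ge4$. If $G>u+\log2$, then more than half of the $K$ weights lie below $e^{-u}$. Each does so with probability at most $hu^{-a}$, by Markov's inequality. A union bound over subsets gives, for $u\ge A$,

$$\mathbb P(G>u+\log2)\le2^K(hu^{-a})^{K/2}=(A/u)^{aK/2}\le(A/u)^8 .$$

Integrating gives $\mathbb E(G-\log 2)_+^4\le2A^4$, so $\|G_+\|_4\le2A$. Since $G_-\le\overline W$, we have $G\in L^2$. Moreover $(\mathbb EG)_+^a\le(2A)^a\le8h$, and $\mathbb EG\ge-\log\mu$ by Jensen's inequality.

**The lower tail.** Put

$$U=W/\mu,\quad \rho=\mathbb EU^2,\quad D=\overline W/\mu-1,\quad L=G+\log\mu=-\log(1+D),\quad B=\{D<-\tfrac12\}.$$

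Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, Markov's inequality with $\lambda=1/(2\rho)$ gives

$$\mathbb P(B)\le\big(e^{\lambda/2}\,\mathbb Ee^{-\lambda U}\big)^K\le e^{K(-\lambda+\rho\lambda^2)/2}=e^{-K/(8\rho)}.$$

On $B$ we have $L>0$, and $\|L_+\|_4\le\Lambda:=2A+(\log\mu)_+$. By Cauchy–Schwarz,

$$\mathbb E[L^r\mathbf 1_B]\le\Lambda^re^{-K/(16\rho)},\qquad r=1,2. \tag{8}$$

**(b)** We have $L+D\le D^2$ off $B$, and $L+D\le L$ on $B$. Hence $0\le\mathbb EL\le\rho/K+\Lambda e^{-K/(16\rho)}$. Using $\min(1,z)\le z^a$ and $e^{-z}\le1/z$, we get

$$1-e^{-\mathbb EL}\le\min(1,\mathbb EL)\le\frac\rho K+\Lambda^ae^{-aK/(16\rho)}\le\frac\rho K\Big(1+\frac{16\Lambda^a}a\Big).$$

Multiply by $K\mu$, and use $\Lambda^a\le8h+(\log M)_+^a$ and $h\ge1$.

**(c)** There is an absolute constant $C$ such that

$$\big|L+D-\tfrac12D^2+\tfrac13D^3\big|\le CD^4+L\mathbf 1_B,\qquad \big|L^2-D^2+D^3\big|\le CD^4+L^2\mathbf 1_B .$$

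Off $B$ this is Taylor's theorem, because $\log(1+z)$ and its square have bounded fourth derivatives on $[-\frac12,\infty)$. On $B$ it holds because $|D|\ge\frac12$. By independence,

$$\mathbb ED=0,\quad \mathbb ED^2=\frac{\operatorname{Var}U}K,\quad \mathbb ED^3=\frac{\mathbb E(U-1)^3}{K^2},\quad \mathbb ED^4\le\frac{3\,\mathbb E(U-1)^4}{K^2}.$$

Together with (8), these give $\mathbb EL=\operatorname{Var}U/(2K)+O(K^{-2})$ and $\mathbb EL^2=\operatorname{Var}U/K+O(K^{-2})$, with constants as stated. Finally, $\operatorname{Var}G=\mathbb EL^2-(\mathbb EL)^2$. $\square$

## Appendix B. Proof of Proposition 2 and Corollary 3

Take $W=e^{-\mathcal E(Y)}$. Corollary 3 is Lemma 1(c) for this $W$.

For Proposition 2, define $U$ and $D$ as above. Put $\chi=\operatorname{Var}U=v_{0t}(x)/m_t^2(x)$ and $\ell=\log(2/\delta)$. By (A1), the function $\log\mathbb Ee^{\lambda(U-1)}$ is finite and smooth in $\lambda$. It is therefore at most $\chi\lambda^2/2+c|\lambda|^3$ on $[-1,1]$, for some $c>0$.

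Set $\lambda=\sqrt{2\ell/(\chi K)}$ and $r=\chi\lambda+c\lambda^2$. If $K\ge C\ell$ with $C$ large, then $\lambda\le1$ and $r\le\frac12$. Markov's inequality gives

$$\mathbb P(|D|>r)\le2e^{K(-\lambda r+\chi\lambda^2/2+c\lambda^3)}=2e^{-\ell}=\delta .$$

On the complementary event,

$$|E_K-\mathcal E_t|=|\log(1+D)|\le r+r^2\le\sqrt{2\chi\ell/K}+C\ell/K .$$

For fixed $\delta$, only finitely many $K$ remain. Each $E_K$ is a finite random variable, so enlarging the constant in $O(1/K)$ covers them. $\square$

## Appendix C. Proof of Proposition 4 and Corollary 5

In this appendix a subscript $j$ on $P$ or $m$ stands for the time $s_j$. We abbreviate $P_j=P_{s_{j-1}s_j}$ and $v_j=v_{s_{j-1}s_j}$. Halving $a$ if necessary, assume $\mathbb E[\mathcal E(Y)_+^{2a}]<\infty$. Let $K\ge16/a$, and put $h_j=P_{0j}(1+\mathcal E_+^a)$.

At level $j<n$ the point $y$ is arbitrary, and at level $n$ it is $x$. The quantities $h_j(y)$ and $P_{0j}(m_0^4)(y)$ are finite. This follows from (A1) and (A2), since for $1\le j<n$ the density of $\mathcal N(y,\sigma_{s_j}^2I)$ is at most a constant times that of $Y$. We apply Lemma 1 to the weight in (1). Its moments are $\mathbb EW^q=P_j(f_{j-1}^q)(y)$, and $G=\widehat F_j(y)$.

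**Step 1: bounds uniform in $K$.** Lemma 1(a) gives $f_j\le P_jf_{j-1}$ and $1+(F_j)_+^a\le9P_j\big(1+(F_{j-1})_+^a\big)$. By induction,

$$f_j\le m_j,\qquad 1+(F_j)_+^a\le9^jh_j .$$

At each stage of this induction, the weight at level $j$ satisfies $h\le9^{j-1}h_j(y)$ and, by Jensen's inequality, $\mathbb EW^4\le P_{0j}(m_0^4)(y)$. So the lemma applies throughout.

**Step 2: pointwise limits.** Suppose $f_{j-1}\to m_{j-1}$ pointwise as $K\to\infty$, which is true for $j=1$. By Step 1 and dominated convergence, $\mathbb EW\to m_j(y)>0$ and $\operatorname{Var}W\to v_j(y)$. The constants in Lemma 1(c) therefore stay bounded, and that part of the lemma yields

$$f_j(y)\to m_j(y),\qquad K\Delta_j(y)\to\frac{v_j(y)}{2m_j(y)},\qquad K\operatorname{Var}\widehat F_j(y)\to\frac{v_j(y)}{m_j^2(y)}. \tag{9}$$

By induction, (9) holds at every level. Its last limit at $j=n$, together with Corollary 3, proves (4).

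**Step 3: summation.** Since $P_{jn}\Delta_j=P_{j-1,n}f_{j-1}-P_{jn}f_j$, summing over $j$ gives (6). To integrate (9), we need a bound on $K\Delta_j$ that is independent of $K$ and integrable under $P_{jn}(x,\cdot)$.

For $j\ge1$ we have $m_j\le M:=Z(2\pi\sigma_{s_1}^2)^{-d/2}$. Lemma 1(b) and Step 1 give

$$0\le K\Delta_j\le Ch_jR_j,\qquad R_j=\frac{P_j(f_{j-1}^2)}{P_jf_{j-1}},$$

with $C$ independent of $K$ and $y$. For $j\ge2$ we have $R_j\le M$ and $P_{jn}h_j(x)=h_n(x)<\infty$, as required. The same argument covers $j=1$ when $\mathcal E$ is bounded below.

For $j=1$ in general, let $\gamma$ be the Gaussian law $P_{1n}(x,\cdot)$. Neither $h_1$ nor $R_1$ depends on $K$, and $h_1\in L^2(\gamma)$ by Jensen's inequality and the choice of $a$. For $q\ge4$, Jensen's inequality under the law $m_0\,P_1(y,\cdot)/m_1(y)$ gives $R_1^q\le P_1(m_0^{q+1})/m_1$. Hence

$$2R_1^2\le\big(P_1(m_0^{q+1})\big)^{4/q}+m_1^{-4/q}.$$

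The first term is $\gamma$-integrable by (A1). The second is $\gamma$-integrable for large $q$, because $|y-z|^2\le2|y|^2+2|z|^2$ implies $m_1(y)\ge c\exp(-|y|^2/\sigma_{s_1}^2)$ for some $c>0$. Thus $h_1R_1\in L^1(\gamma)$.

Dominated convergence in (6) now gives $K(m_t(x)-f_n(x))\to m_t(x)b(x)<\infty$. The bias equals $-\log(f_n(x)/m_t(x))$, so (5) follows. $\square$

**Proof of Corollary 5.** The inequality $u\log u\le u^2-u$, applied to $u=m_{j-1}(\cdot)/m_j(y)$ and integrated under $P_j(y,\cdot)$, gives

$$P_j(m_{j-1}\log m_{j-1})-m_j\log m_j\le v_j/m_j .$$

Apply $P_{jn}$ at $x$ and sum over $j$. All terms are finite, since $|u\log u|\le1+u^2$. The right side sums to $2m_t(x)b(x)$. The left side telescopes to $P_{0n}(m_0\log m_0)(x)-m_t(x)\log m_t(x)$, which is $m_t(x)$ times the stated divergence. $\square$

**Random lower levels.** Suppose each time draws its lower level from a fixed distribution, and time $0$ is always reached within $n$ steps. The learned energy is then averaged over that draw as well. The bounds of Step 1 hold uniformly in the draw, so bounded convergence preserves the first limit in (9). Step 2 therefore still proves (4) for each $s<t$.
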